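# A Short Proof of the Selection Properties of Three Criteria for Near-Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyakawa and Otsu compared three criteria for choosing test variables when a decision table is converted to a decision tree: activity $\Gamma_A$, entropy $\Gamma_H$ and discriminant $\Gamma_D$. For completely specified tables with binary variables and equally weighted rules, they proved that $\Gamma_A$ is nev-free and tev-bound but not qdv-bound, and that each of these three answers is reversed for $\Gamma_H$ and $\Gamma_D$. We give a short proof of the whole theorem, for any number of variables and actions. Its difficult part, the qdv-bound property, follows for both criteria from one count: a quasi-decisive variable gathers as many rules of each action as possible into one half of the table.

## 1. Introduction

A decision table assigns an action to each combination of values of some binary variables. A decision tree finds that action by testing one variable at a time. A common way to obtain a small tree is to score the variables, test one with the best score, and repeat on the two halves of the table.

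Miyakawa and Otsu [MiO90] (see also [Miy88]) asked three questions about such a criterion. Does it avoid nonessential variables (*nev-free*)? Does it take a totally essential variable when there is one (*tev-bound*)? Does it take a quasi-decisive variable when there is one (*qdv-bound*)? Their main result, Theorems 4.10, 4.11 and 4.19 of [MiO90], gives the following answers for completely specified tables with equally weighted rules, ties being broken arbitrarily.

| criterion | nev-free | tev-bound | qdv-bound |
|---|---|---|---|
| activity $\Gamma_A$ | yes | yes | no |
| entropy $\Gamma_H$ | no | no | yes |
| discriminant $\Gamma_D$ | no | no | yes |

Most of the work lies in the two positive entries of the last column. In [MiO90, Lemmas 4.14, 4.17, 4.18] they are obtained by two separate calculations, each expanding the difference of two scores and rearranging it until its sign can be read off. These are the only earlier proofs we know for an arbitrary number of actions.

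Shorter arguments are available for two actions, where a single number describes how a variable splits the table. Heckel, Schober and Bossert [HSB11, Section 4.1] showed that the information gain increases with the absolute value of the variable's Fourier coefficient. A similar observation for concave impurity functions appears in [BLT19, proof of Proposition 7.7]. Closest to our subject, Klotz, Kracht, Bossert and Schober [KKBS14, Proposition 1] used convexity to show that, among Boolean functions of a given mean, the information gain of a variable is greatest when one of its halves is constant. The view of a score as a function of how each class is distributed between the two halves is found in Breiman [Bre96].

We apply this familiar monotonicity to each action separately. The point is that a quasi-decisive variable is extremal for *all actions at once*. The scores can therefore be compared term by term, and no difference has to be calculated. One paragraph then settles both criteria, including the case of equality (Lemma 4.5). The five negative entries need only two Boolean functions of three variables. The proof uses no result from the papers cited.

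## 2. Definitions and Preliminaries

The terminology is that of [MiO90].

### 2.1. Tables and subtables

A *table* is a map $f:\{0,1\}^L\to\{a_1,\dots,a_K\}$. Its *variables* are $1,\dots,L$, its values are *actions*, and its *rules* are the $N=2^L$ pairs $(x,f(x))$. Actions that do not occur contribute nothing to any score and are discarded. Fixing $x_i=s$ gives a subtable $fi^s$ with $M=N/2$ rules. We call $fi^0$ and $fi^1$ the *halves* of $i$.

### 2.2. Decision trees and variable selection

The tree for a constant table is a leaf. For a nonconstant table, a criterion chooses a variable $i$ for the root, and the two subtrees are built from $fi^0$ and $fi^1$. Thus we assume throughout that $f$ is nonconstant. A criterion *selects* every variable with the best score, since any of them may become the root.

### 2.3. Nonessential, totally essential and quasi-decisive variables

An *$i$-pair* consists of two rules whose vectors differ only in $x_i$. It is *active* if its two actions differ. For each $i$, the rules are partitioned into $M$ such pairs. The variable $i$ is

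- *nonessential* (a nev) if no $i$-pair is active;
- *totally essential* (a tev) if every $i$-pair is active;
- *quasi-decisive* (a qdv) if exactly one of its halves is constant.

A criterion is *nev-free* if it never selects a nev. It is *tev-bound* if it selects only tevs in every table that has a tev, and *qdv-bound* if it selects only qdvs in every table that has a qdv.

## 3. Three criteria for variable selection

Let $N_j$ be the number of rules with action $a_j$, and let $N_j^{is}$ be the number of these in $fi^s$. Logarithms are to base 2, and $0\log 0=0$.

**Activity criterion $\Gamma_A$.** Maximize the number $A_i$ of active $i$-pairs.

**Entropy criterion $\Gamma_H$.** Minimize the mean entropy of the two halves,
$$H_i=-\frac12\sum_{j=1}^K\sum_{s=0,1}\frac{N_j^{is}}{M}\log\frac{N_j^{is}}{M}. \tag{1}$$

**Discriminant criterion $\Gamma_D$.** Maximize the between-action variance of $x_i$,
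$$\sigma_{Bi}^2=\sum_{j=1}^K\frac{N_j}{N}\left(\frac{N_j^{i1}}{N_j}-\frac12\right)^2. \tag{2}$$

We need just one feature of the last two criteria. Define the *majority count* of the action $a_j$ under the variable $i$ by
$$n_j^i=\max(N_j^{i0},N_j^{i1}).$$
A *majority criterion* is one that, on each table, maximizes a score
$$S_i=\sum_{j=1}^K g_j(n_j^i), \tag{3}$$
where each $g_j$ is strictly increasing on $[N_j/2,N_j]$ and does not depend on $i$.

**Lemma 3.1.** *$\Gamma_H$ and $\Gamma_D$ are majority criteria.*

*Proof.* The numbers $N_j^{i0},N_j^{i1}$ are $n_j^i$ and $N_j-n_j^i$ in some order, and the order affects neither (1) nor (2). Hence $-H_i$ and $\sigma_{Bi}^2$ have the form (3), respectively with
$$g_j(t)=\frac1N\left(t\log\frac tM+(N_j-t)\log\frac{N_j-t}{M}\right)
\quad\text{and}\quad
g_j(t)=\frac{(t-N_j/2)^2}{NN_j}.$$
The first function is continuous on $[N_j/2,N_j]$ and has derivative $\frac1N\log\frac{t}{N_j-t}>0$ in the interior. The second is plainly strictly increasing on that interval. $\square$

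## 4. Properties of the criteria

### 4.1. Nonessential variables (nev-free property)

We begin with the well-known parity example (cf. [MiO90, Example 4.9] and [BLT19, Section 3.1]). Here $\oplus$ is addition modulo 2.

**Example 4.1.** Let $f(x_1x_2x_3)=x_1\oplus x_2$. The variables 1 and 2 are tevs, and 3 is a nev. Every half of every variable contains each action twice. So all majority counts equal 2, and a majority criterion selects all three variables.

**Theorem 4.2.** *$\Gamma_A$ is nev-free. Neither $\Gamma_H$ nor $\Gamma_D$ is.*

*Proof.* Any two vectors are joined by a sequence of one-bit changes, so a nonconstant table has an active pair. Thus $\max_i A_i>0$, whereas a nev has $A_i=0$. The second assertion follows from Lemma 3.1 and Example 4.1. $\square$

### 4.2. Totally essential variables (tev-bound property)

**Theorem 4.3.** *$\Gamma_A$ is tev-bound. Neither $\Gamma_H$ nor $\Gamma_D$ is.*

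*Proof.* We have $A_i\le M$, with equality exactly when $i$ is a tev. In Example 4.1, both $\Gamma_H$ and $\Gamma_D$ select the non-tev 3 although tevs exist. $\square$

The next example is not needed for the theorem. It shows that the failure can occur even without ties or nonessential variables.

**Example 4.4.** Consider the following table.

| $x_2x_3$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $f1^0$ | $a$ | $b$ | $a$ | $c$ |
| $f1^1$ | $b$ | $a$ | $c$ | $d$ |

Its only inactive pair is $\{000,010\}$, so the tevs are 1 and 3. The majority counts of $(a,b,c,d)$ are $(2,1,1,1)$ under each tev and $(2,2,2,1)$ under the variable 2. Every majority criterion therefore selects 2 alone.

### 4.3. Quasi-decisive variables (qdv-bound property)

The following lemma is the main step.

**Lemma 4.5.** *If $f$ has a qdv, then a majority criterion selects exactly the qdvs of $f$.*

*Proof.* There are $N_j$ rules with action $a_j$, and a half has room for $M$ rules. So for every variable $k$ and every $j$,
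$$n_j^k\le\min(N_j,M). \tag{4}$$
Let $i$ be any qdv, and let $a_1$ be the action on its constant half. Then $n_1^i=M$. Every other action lies wholly in the opposite half, so $n_j^i=N_j$ for $j\ge2$. By (4), $n_j^k\le n_j^i$ for all $j$ and $k$. Hence $S_k\le S_i$ term by term, and $i$ is selected. If $k$ is also selected, equality holds in every term. Since $g_1$ is strictly increasing, $n_1^k=M$; that is, one half of $k$ is constant.

The other half of $k$ cannot be constant too. Otherwise $f$ would depend on $x_k$ alone, so each variable would have two constant halves or two identical halves, and there would be no qdv. Thus $k$ is a qdv. $\square$

**Example 4.6.** Let $f(x_1x_2x_3)=x_1\cdot(x_2\oplus x_3)$, which equals 1 only at $101$ and $110$. These two vectors differ in two places, so $A_1=A_2=A_3=2$ and $\Gamma_A$ selects all three variables. The variable 1 is a qdv. The variables 2 and 3 are not, since each of their halves has exactly one 1 among its four values.

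Lemmas 3.1 and 4.5 and Example 4.6 give the remaining column of the table in Section 1.

**Theorem 4.7.** *Both $\Gamma_H$ and $\Gamma_D$ are qdv-bound: in a table that has a qdv, each selects all the qdvs and no other variable. The criterion $\Gamma_A$ is not qdv-bound.*

## 5. Discussions and Conclusions

Theorems 4.2, 4.3 and 4.7 establish all nine assertions of Miyakawa and Otsu under their original hypotheses. Their experiments and operation counts are separate matters, which we have not revisited.

The simplification comes from comparing counts before evaluating scores. The entropy calculation in [MiO90, Lemma 4.17] already separates $a_1$ from the other actions and uses, up to normalization, the function $g_1$ of Lemma 3.1. The discriminant calculation in [MiO90, Lemma 4.18] proceeds differently, by clearing the denominators $N_1,\dots,N_K$ and rearranging a polynomial. Inequality (4) replaces both calculations. Taking majority counts also removes the distinction between the 0-side and the 1-side, and the case of equality is read from the single count $n_1^k$.

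Since the formulas (1) and (2) enter only through Lemma 3.1, the proof also explains why $\Gamma_H$ and $\Gamma_D$ agree on all three properties. Every majority criterion is qdv-bound, and none is nev-free or tev-bound.
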